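# A Short Convergence Proof for Over-the-Air Federated Edge Learning with Balanced Number Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this study, we give one short proof of Şahin's two convergence theorems for federated edge learning (FEEL) with over-the-air computation (OAC) based on balanced number systems. The first theorem concerns a fixed quantization range, and the second the adaptive absolute maximum (AAM) rule. The mean energy of the local gradients bounds both the current aggregate and the next range. We use it to obtain a single inequality, from which each theorem follows by a substitution. The printed statements need three repairs: a condition used in the original proof must be listed, and two factors in the AAM bound must be restored. We show by counterexamples that none of the repairs can be omitted.

**Index Terms**—Balanced numerals, convergence analysis, federated learning, over-the-air computation.

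## I. Introduction

With over-the-air computation (OAC), several transmitters share a wireless resource and the receiver reads a function of their data from the superposed signal [3]. In federated edge learning (FEEL), this function is the mean of the stochastic gradients held by the edge devices (EDs), which an edge server (ES) needs for training [4]. The scheme of [1], [2] writes each gradient entry in a balanced number system and lets the numerals select subcarriers. The ES recovers the mean from the received energies, without channel knowledge.

The main results of [1] are two bounds on the average squared gradient norm for a smooth non-convex loss. One is for a fixed quantization range. The other is for the adaptive absolute maximum (AAM) rule, in which the gradients of one round set the range of the next. In this paper, we prove the two bounds together, directly from the assumptions.

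### A. Related Work

*1) Convergence with OAC:* The only earlier proofs of these theorems known to us are those in [1, Appendices B and C]. The first splits the variance of the update, derives a recursion for one round, and sums it. The second introduces a bias vector for each ED, expands each local second moment, cancels the biases, and derives and sums a new recursion. A recent analysis of another energy-detection scheme also proceeds round by round, and assumes bounded stochastic gradients [9].

*2) Stochastic gradient descent:* The fixed-range bound has the form of the result of Ghadimi and Lan [5, Theorem 2.1]. Our use of smoothness is the classical one from [5] and [6, Lemma 1.2.3]. Working with second moments instead of variances is also standard [7]. The idea of charging the error of an adaptive quantizer to earlier rounds appears in [1] and, for randomized rounding, in [8]. We claim none of these ideas.

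### B. Contributions

**One proof for both theorems:** We bound one scalar, the mean local energy, and integrate once along the trajectory. The range rule enters only in the final substitution. The variance splitting, the bias vectors, the two recursions, and the binomial hypothesis of [1, Theorem 2] are not needed. Most of the saving is in the AAM theorem. The whole proof is Appendix A, and it quotes no other result.

**Exact statements:** We recover the fixed-range bound with its printed constants, under a weaker form of a condition that [1] uses without listing it. We recover the AAM bound with two factors corrected. Without these repairs the statements are false, as Section IV shows.

*Organization:* Section II describes the scheme and Section III states the theorems. Section IV examines their hypotheses and is not needed for their proof. Section V concludes the paper.

*Notation:* The Euclidean norm is $\|\cdot\|$. The operator $\mathbb E_t$ is the expectation given everything before round $t$. We omit the round index when all quantities belong to round $t$.

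## II. Preliminaries and System Model

### A. Learning Model

There are $K$ EDs and a differentiable loss $F:\mathbb R^Q\to\mathbb R$. In round $t$, the true gradient is $\mathbf g^{(t)}=\nabla F(\mathbf w^{(t)})$, and the $k$th ED holds a stochastic gradient $\tilde{\mathbf g}^{(t)}_k$. The ES forms an estimate $\hat{\mathbf v}$ of the mean $\mathbf v=\frac1K\sum_k\tilde{\mathbf g}_k$. Starting from a deterministic $\mathbf w^{(0)}$, the model is updated with a learning rate $\eta>0$ as

$$\mathbf w^{(t+1)}=\mathbf w^{(t)}-\eta\hat{\mathbf v}^{(t)}.\tag{1}$$

### B. Balanced Number Systems

Fix an odd base $\beta\ge3$ and a number $D$ of numerals, and let $N=\beta^D$. For a range $v_{\max}$, let $\Delta=2v_{\max}/(N-1)$. The $N$ multiples of $\Delta$ in $[-v_{\max},v_{\max}]$ are the numbers $\Delta\sum_{i=0}^{D-1}d_i\beta^i$ with integer numerals $|d_i|\le(\beta-1)/2$. Each ED rounds each gradient entry to the nearest of them.

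Let $n_{q,i,a}$ count the EDs whose $i$th numeral for the $q$th entry equals $a\ne0$. The mean $\bar{\mathbf v}$ of the rounded gradients has the entries

$$\bar v_q=\frac{\Delta}{K}\sum_{i,a}a\beta^i\,n_{q,i,a}.\tag{2}$$

### C. Signal Model

Each triple $(q,i,a)$ has its own subcarrier, on which the EDs counted by $n_{q,i,a}$ transmit with energy $E_{\rm s}=\beta-1$. The ES has $R$ antennas. The Rayleigh channel coefficients are $\mathcal{CN}(0,1)$ and the noise samples are $\mathcal{CN}(0,\sigma_{\rm n}^2)$. They are independent of each other and of everything before the transmission.

Given a count $n$, the received vector is therefore $\mathbf r\sim\mathcal{CN}(\mathbf 0,(E_{\rm s}n+\sigma_{\rm n}^2)\mathbf I_R)$. With $\nu=\sigma_{\rm n}^2/E_{\rm s}$, the ES estimates the count by

$$\|\mathbf r\|^2/(RE_{\rm s})-\nu=(n+\nu)Z-\nu,$$

where $Z$ is the mean of $R$ independent unit exponential variables. Inserting these estimates in (2) gives $\hat{\mathbf v}$. Hence $\hat{\mathbf v}=\mathbf v+\mathbf b+\mathbf c$, where $\mathbf b=\bar{\mathbf v}-\mathbf v$ is the quantization error and

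$$c_q=\frac{\Delta}{K}\sum_{i,a}a\beta^i(n_{q,i,a}+\nu)(Z_{q,i,a}-1).\tag{3}$$

In particular, $\mathbf c$ has zero mean given the past and the current local gradients.

### D. Adaptive Absolute Maximum

The initial range $v_{\max}^{(0)}>0$ is deterministic. Without AAM, it never changes. With AAM, the $k$th ED reports a number $m_k^{(t)}$ with $|m_k^{(t)}|\le\|\tilde{\mathbf g}_k^{(t)}\|$, and

$$v_{\max}^{(t+1)}=\alpha\max_k|m_k^{(t)}|\tag{4}$$

for a constant $\alpha>0$. The choice in [1] is $m_k=\|\tilde{\mathbf g}_k\|$. If the range is zero, we set $\bar{\mathbf v}=\hat{\mathbf v}=\mathbf 0$.

## III. Convergence Analysis

The mean squared error (MSE) constants of [1] are

$$E_{\rm channel}=\frac1{3R}\left(\frac1\beta\Big(1+\frac{\beta\nu}{K}\Big)^2+\frac{\beta}{K(\beta-1)}\right)\frac{N+1}{N-1},\qquad E_{\rm quan}=\frac1{3K(N-1)^2}.$$

We write $E_{\rm total}$ for their sum, $\sigma^2_{\rm channel}=v_{\max}^2E_{\rm channel}$, and $\sigma^2_{\rm quan}=v_{\max}^2E_{\rm quan}$. The following are the six assumptions of [1], with the conditioning made explicit. They are required in every round.

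**Assumption 1** (Lower bound). $F(\mathbf w)\ge F^*$ for all $\mathbf w$.

**Assumption 2** (Smoothness). $\nabla F$ is $L$-Lipschitz.

**Assumption 3** (Unbiased mean). $\mathbb E_t[\mathbf v]=\mathbf g$.

**Assumption 4** (Local deviation). $\mathbb E\|\tilde{\mathbf g}_k-\mathbf g\|^2\le\delta_k$ for all $k$. We put $\delta=\frac1K\sum_k\delta_k$.

**Assumption 5** (Centered quantization error). $\mathbb E_t[\mathbf b]=\mathbf 0$.

**Assumption 6** (MSE). $\mathbb E\|\hat{\mathbf v}-\mathbf v\|^2\le\varepsilon\,\mathbb E[v_{\max}^2]$, where $\varepsilon=QE_{\rm total}$.

The proof works for any $\varepsilon\ge0$ for which the last inequality holds. By induction on $t$, Assumptions 2, 4 and 6 make all the vectors above, and the range, square integrable.

The proof in [1, Appendix B] also uses the identity

$$\mathbb E\|\hat{\mathbf v}-\mathbf g\|^2=\mathbb E\|\hat{\mathbf v}-\mathbf v\|^2+\mathbb E\|\mathbf v-\mathbf g\|^2 .$$

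Under the assumptions, this is equivalent to $\mathbb E[\mathbf v^{\rm T}\mathbf b]=0$. We need only

$$\mathbb E[\mathbf v^{\rm T}\mathbf b]\le0\quad\text{in every round}.\tag{C}$$

Condition (C) holds automatically in the model from which [1] computes its constants (Lemma 1). Below, $G_t=\mathbb E\|\mathbf g^{(t)}\|^2$ and $T\ge1$.

**Theorem 1.** Suppose that Assumptions 1–6 and (C) hold, the range is fixed, and $\eta L<2$. Then

$$\frac1T\sum_{t=0}^{T-1}G_t\le\frac{F(\mathbf w^{(0)})-F^*}{T\eta\left(1-\frac{\eta L}2\right)}+\frac{\frac{\eta L}2}{1-\frac{\eta L}2}\left(\varepsilon v_{\max}^2+\delta\right),\tag{5}$$

where $\varepsilon v_{\max}^2=Q(\sigma^2_{\rm channel}+\sigma^2_{\rm quan})$.

**Theorem 2.** Suppose that Assumptions 1–6 and (C) hold and the range follows (4). Let $L'=L(1+\alpha^2\varepsilon K)$ and $\eta L'<2$. Then

$$\frac1T\sum_{t=1}^{T}G_t\le\frac{\mathbb E[F(\mathbf w^{(1)})]-F^*+\frac{\eta^2L}2\alpha^2\varepsilon K\,(G_0-G_T)}{T\eta\left(1-\frac{\eta L'}2\right)}+\frac{\frac{\eta L'}2}{1-\frac{\eta L'}2}\,\delta.\tag{6}$$

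Appendix A proves both theorems.

**Remark 1.** The bound (5) is exactly that of [1, Theorem 1]. The limits on $\eta$, and the expectation of the random value $F(\mathbf w^{(1)})$, are implicit in [1]. The bound (6) differs from the printed [1, Theorem 2] in two places.

- The printed bound has $E_{\rm total}$ in place of $\varepsilon=QE_{\rm total}$, because its proof uses the MSE of one entry for the whole vector. Whenever Assumption 6 does hold with $\varepsilon=E_{\rm total}$, Theorem 2 gives the printed $L'$.
- The printed coefficient of $G_0-G_T$ has $\eta$ in place of $\eta^2$. The recursion in [1, Appendix C] itself has $\eta^2$.

**Remark 2.** Without (C), both theorems hold with $\delta$ and $\varepsilon$ replaced by $2\delta$ and $2\varepsilon$, also in $L'$. This is shown at the end of Appendix A.

## IV. MSE Analysis and Counterexamples

### A. The Uniform Model

The constants in [1] are computed for uniformly distributed gradient entries. In that model, two of our hypotheses can be verified.

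**Lemma 1.** Suppose that, conditionally on $v_{\max}$ alone and for each $q$, the $q$th entries of the $K$ local gradients are independent and uniform on $[-N\Delta/2,N\Delta/2]$. Then Assumption 6 and (C) hold in that round.

See Appendix B for the proof.

### B. Necessity of the Repairs

Both examples use the scheme of Section II with $K=D=1$, $\beta=3$, $\mathbf w^{(0)}=\mathbf 0$, and $v_{\max}^{(0)}=1$. The quantization levels are then $-1,0,1$, and $E_{\rm quan}=1/12$.

**Example 1** (Condition (C) cannot be dropped). Let $Q=1$, $\eta=1/2$, and $T=10$, and keep the range fixed. Define $F$ by $F(0)=0$ and $F'(w)=\max(-1,\min(w,1))$, so that $L=1$ and $F^*=0$. In each round, draw a fresh $U$ uniformly from $(-1,1)$ and set

$$S=\operatorname{sign}(g-U),\qquad \tilde g=(3S+g)/4 .$$

Then $\mathbb E_t[S]=g$, and $\tilde g$ is rounded to $S$ almost surely. Thus $\tilde g-g=\frac34(S-g)$ and $b=\frac14(S-g)$, and Assumptions 1–5 hold with $\delta=9/16$. Since $\mathbb E[b^2]\le1/16$ and $\mathbb E[c^2]=((1+\nu)^2+\nu^2)/R$, Assumption 6 holds for large $R$. As $R\to\infty$, the right side of (5) tends to $\frac13(\frac1{12}+\frac9{16})=\frac{31}{144}$.

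Now remove the channel error, so that $w^{(t+1)}=w^{(t)}-S/2$. The iterates stay in $\{0,\pm\frac12,\pm1\}$, where $g=w$. Therefore

$$G_{t+1}=G_t-\mathbb E[gS]+\tfrac14=\tfrac14 ,$$

and the left side of (5) equals $9/40$.

Drive the noisy and the noiseless recursions with the same variables $U$. If their gradients in a round are $g$ and $g'$, their signs differ with probability $\mathbb E|g-g'|/2$. Also, $c\to0$ in mean square as $R\to\infty$. By induction, each noisy iterate converges in probability to the noiseless one. Since $|g|\le1$, the left side of (5) tends to $9/40>31/144$. So (5) fails for large $R$.

**Example 2** (Both factors in (6) are needed). Let $R=1$ and $\nu=2$, let $Q$ be a multiple of $3$, and take

$$F(\mathbf w)=\tfrac23\sum_q(1-\cos w_q),\qquad L=\tfrac23,\qquad\alpha^2=\tfrac3{2Q}.$$

In each round, select $2Q/3$ coordinates uniformly at random. On a selected coordinate, let $\tilde g_q=\pm1$ with mean $\sin w_q$. On the others, let $\tilde g_q=0$.

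With $m=\|\tilde{\mathbf g}\|$, the rule (4) keeps $v_{\max}=1$, so $\mathbf b=\mathbf 0$. Assumptions 1–5 and (C) hold with $\delta=2Q/3$. By (3),

$$\mathbb E\|\mathbf c\|^2=\tfrac{34}3Q\le\tfrac{107}9Q=QE_{\rm channel},$$

so Assumption 6 holds. By symmetry, each numeral is uniform on $\{-1,0,1\}$, so the binomial hypothesis of [1] holds too.

Here $\hat v_q=(n_++2)Z_+-(n_-+2)Z_-$, where $n_\pm$ are the counts for $a=\pm1$ and $Z_\pm$ are independent unit exponentials. Given the past and the counts, the characteristic function of $\hat v_q$ at $2\eta$ has modulus at most $1/(1+16\eta^2)$. Hence $\mathbb E[\cos 2w_q^{(t)}]\le1/(1+16\eta^2)$ for $t\ge1$, and

$$G_0=0,\qquad G_t\ge\frac{4Q}9\cdot\frac{8\eta^2}{1+16\eta^2}\quad(t\ge1).$$

*The factor $Q$.* Take $\eta=1/4$, so that the left side of (6) is at least $Q/9$. Replace $\varepsilon$ by $E_{\rm total}$. Let $T\to\infty$ and then $Q\to\infty$. The first term on the right vanishes because $F$ and $\nabla F$ are bounded, and $L'\to2/3$. The right side divided by $Q$ therefore tends to $2/33<1/9$, and the modified bound fails.

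*The factor $\eta^2$.* Take any $\eta$ with $\eta L'<2$. Multiply $F$, the local gradients, and the initial range by $\lambda>0$, and divide $\eta$ by $\lambda$. The iterates are unchanged, and the hypotheses hold with $\lambda L$ and $\lambda^2\delta$. Every term of (6) scales as $\lambda^2$. If $\eta^2$ is replaced by $\eta$, the negative term containing $G_0-G_T$ scales as $\lambda^3$ instead. The right side is then negative for large $\lambda$, and the modified bound fails.

## V. Concluding Remarks

In this study, we obtain both convergence theorems of [1], in their corrected form, from one inequality. The argument also explains the constant $L'$. The local energy of a round is paid for once through the aggregate, and $\alpha^2\varepsilon K$ more times through the next range. As in [1], the zero mean of the quantization error is assumed. Removing this assumption would require control of the bias due to rounding and clipping, which we do not address.

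## Appendix A: Proof of Theorems 1 and 2

Let $\mathbf e=\hat{\mathbf v}-\mathbf v=\mathbf b+\mathbf c$. By (3), Assumptions 3 and 5, and (C),

$$\mathbb E[\mathbf g^{\rm T}\mathbf v]=\mathbb E[\mathbf g^{\rm T}\hat{\mathbf v}]=G_t,\qquad\mathbb E[\mathbf v^{\rm T}\mathbf e]\le0 .$$

Let $P=\frac1K\sum_k\|\tilde{\mathbf g}_k\|^2$ be the mean local energy. Averaging Assumption 4 over $k$ gives $\mathbb E[P]-2G_t+G_t\le\delta$, that is,

$$\mathbb E[P]\le G_t+\delta.\tag{7}$$

Since $\|\mathbf v\|^2\le P$ by convexity, Assumption 6 yields

$$\mathbb E\|\hat{\mathbf v}\|^2\le\mathbb E\|\mathbf v\|^2+\mathbb E\|\mathbf e\|^2\le G_t+\delta+\varepsilon\,\mathbb E[v_{\max}^2].\tag{8}$$

Fix a starting round $s$, and let $\sum_t$ run over $s\le t<s+T$. Integrate $\nabla F$ along the polygon through $\mathbf w^{(s)},\dots,\mathbf w^{(s+T)}$. By Assumptions 1 and 2,

$$F(\mathbf w^{(s)})-F^*\ge\eta\sum_t\int_0^1\nabla F(\mathbf w-\tau\eta\hat{\mathbf v})^{\rm T}\hat{\mathbf v}\,d\tau\ge\eta\sum_t\Big(\mathbf g^{\rm T}\hat{\mathbf v}-\frac{\eta L}2\|\hat{\mathbf v}\|^2\Big).$$

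Put $G=\frac1T\sum_tG_t$ and $V=\frac1T\sum_t\mathbb E[v_{\max}^2]$. Taking expectations and using (8), we obtain, for any range rule,

$$G\le\frac{\mathbb E[F(\mathbf w^{(s)})]-F^*}{T\eta}+\frac{\eta L}2\,(G+\delta+\varepsilon V).\tag{9}$$

*Theorem 1.* Take $s=0$ and $V=v_{\max}^2$ in (9), and solve for $G$.

*Theorem 2.* Take $s=1$. A maximum of squares is at most their sum, so (4) gives $(v_{\max}^{(t)})^2\le\alpha^2KP^{(t-1)}$. By (7),

$$V\le\alpha^2K\Big(G+\delta+\frac{G_0-G_T}T\Big).$$

Insert this in (9). The coefficient of $G+\delta$ becomes $\eta L'/2$, and solving for $G$ gives (6). ∎

*Proof of Remark 2.* Condition (C) was used only to discard the cross term in (8). Without it, $\mathbb E[\mathbf g^{\rm T}\mathbf e]=0$ still holds, and convexity gives $\mathbb E\|\mathbf v-\mathbf g\|^2\le\delta$. Hence

$$2\,\mathbb E[\mathbf v^{\rm T}\mathbf e]=2\,\mathbb E[(\mathbf v-\mathbf g)^{\rm T}\mathbf e]\le\delta+\varepsilon\,\mathbb E[v_{\max}^2].$$

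Thus (7) and (8) hold with $2\delta$ and $2\varepsilon$, and the rest of the proof is unchanged. ∎

## Appendix B: Proof of Lemma 1

Condition on $v_{\max}$ and fix $q$. The interval $[-N\Delta/2,N\Delta/2]$ consists of $N$ cells of length $\Delta$, centered at the quantization levels. An entry is therefore $x=\bar x+u$, where the rounded value $\bar x$ has independent uniform numerals, and $u$ is uniform on $[-\Delta/2,\Delta/2]$ and independent of $\bar x$. This gives the familiar relation $\mathbb E[xu]=\mathbb E[u^2]=\Delta^2/12$ (see, e.g., [10]). Since $b_q$ is the mean of $K$ independent copies of $-u$,

$$\mathbb E[b_q^2]=-\mathbb E[v_qb_q]=\frac{\Delta^2}{12K}=v_{\max}^2E_{\rm quan}.$$

This proves (C).

Next, we compute $\mathbb E[\bar x^2]$ from the numerals, and again as $\mathbb E[x^2]-\mathbb E[u^2]$:

$$\frac{\Delta^2}\beta\sum_{i,a}a^2\beta^{2i}=\frac{(N^2-1)\Delta^2}{12}=\frac{v_{\max}^2}3\cdot\frac{N+1}{N-1}.$$

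Each count is binomial with parameters $K$ and $1/\beta$, so $\mathbb E[(n+\nu)^2]=(K/\beta+\nu)^2+K(\beta-1)/\beta^2$. The variables $Z$ in (3) are independent with variance $1/R$. Therefore

$$\mathbb E[c_q^2]=\frac{v_{\max}^2}{3R}\left(\frac1\beta\Big(1+\frac{\beta\nu}K\Big)^2+\frac{\beta-1}{K\beta}\right)\frac{N+1}{N-1}\le v_{\max}^2E_{\rm channel}.$$

The inequality appears because the constant printed in [1] has $\beta/(\beta-1)$ where the exact value has $(\beta-1)/\beta$. Finally, $\mathbb E[b_qc_q]=0$ by (3). Summing over $q$ and averaging over $v_{\max}$ gives Assumption 6. ∎
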